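# How Much Iteration Does Private Learning of Linear Models Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally private training of a linear model alternates between broadcasting the model and collecting noisy updates. The known protocols with polynomially many users repeat this polynomially many times, while the known lower bounds for linear models exclude only a single round. Dagan and Feldman asked whether a small number of rounds suffices for linear classification and for convex optimization. We show that the two questions have opposite answers.

For every fixed $\eta>0$, halfspaces with margin $\gamma$ can be learned by polynomially many users in $\tilde O(\gamma^{-\eta})$ rounds. With quasi-polynomially many users, polylogarithmically many rounds suffice. The classifier we output is not a halfspace, and this is necessary. Fitting a halfspace, a support vector machine or a logistic regression to inverse-polynomial accuracy takes a fixed polynomial number of rounds, even with superpolynomially many users. We also prove lower bounds for arbitrary classifiers at constant error. Polynomially many users need polynomially many rounds when there is no margin assumption, and nearly $\log(1/\gamma)$ rounds when there is one.

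## 1 Introduction

Under local differential privacy (LDP) [KLNRS11], each record is randomized before it leaves its owner's device. The usual way to train a model under this constraint is noisy stochastic gradient descent. Feldman, Mironov, Talwar and Thakurta [FMTT18] studied the version in which the model visits the users one at a time, and showed that later steps strengthen the privacy of earlier users. The length of this chain is also the main cost of the method, since every step waits for the previous one.

Smith, Thakurta and Upadhyay [STU17] asked whether such interaction is necessary. Daniely and Feldman [DF19] showed that one round does not suffice to learn halfspaces. Dagan and Feldman [DF20] extended this to halfspaces with a large margin and to linear models with a convex loss. They left open whether these problems can be solved in a small number of rounds. As they point out, the known techniques take polynomially many, and no multi-round lower bound was known even without a margin.

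Our main result is that classification needs far fewer rounds than gradient methods use.

**Theorem 1 (Informal).** *For every integer $p\ge1$, halfspaces with margin $\gamma$ in $\mathbb R^d$ can be learned to error $\beta$ under $\varepsilon$-LDP in*
$$O\big(\gamma^{-4/p}\,p^2\log(2d)\log(2/\beta\gamma)\big)$$
*rounds by $(2d/\gamma)^{O(p)}\beta^{-O(1)}\varepsilon^{-2}$ users, each of whom sends one bit.*

A large constant $p$ makes the exponent of $1/\gamma$ in the round count as small as we like, with polynomially many users. Taking $p\approx\log(1/\gamma)$ gives polylogarithmically many rounds and quasi-polynomially many users. One round requires exponentially many users [DF20].

The proof works with powers of the unknown margin $Y=y\langle w^*,x\rangle$. Suppose a bounded function has nearly the same correlation with $\langle w^*,x\rangle^{2a+1}$ as the label has. Then it predicts the label on most of the data weighted by $Y^{2a+1}$. We factor this power into an $a$-th and an $(a+1)$-st power, and measure the correlation error against the product of their $L_2$ norms. That error is an operator norm, so matrix multiplicative weights reduces it in a number of rounds logarithmic in the number of monomials. For most $a<p$, the product of the two norms exceeds $\mathbb E Y^{2a+1}$ by a factor of at most $\gamma^{-2/p}$. Boosting then drives down the geometric mean of $p$ potentials, one for each exponent.

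Two lower bounds complement the algorithm.

**Convex optimization.** A protocol that must output a halfspace of error $\gamma$ needs $\gamma^{-c}$ rounds, for an absolute constant $c>0$, unless it has $(1/\gamma)^{\tilde\Omega(\log(1/\gamma))}$ users. The same follows for minimizing the hinge or logistic loss over linear predictors. These are the most familiar instances of private convex optimization, and logistic regression meets all the assumptions of [FMTT18]. For them a long iteration is unavoidable, whatever the users are asked to compute.

**Arbitrary classifiers.** Without a margin, any protocol with $\mathrm{poly}(d)$ users that learns halfspaces over $\{\pm1\}^d$ to error $1/3$ needs $d^{\Omega(1)}$ rounds. With margin $\gamma$ and polynomially many users, $\tilde\Omega(\log(1/\gamma))$ rounds are needed. So Theorem 1 cannot dispense with the margin, and its round count cannot be made constant.

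We do not determine whether polylogarithmically many rounds and polynomially many users can be had together. The exponents in our lower bounds are small, and we have not optimized them.

**Organization.** Section 2 fixes the models. Section 3 gives the algorithm. Sections 4 and 5 prove the lower bounds for halfspace outputs and for arbitrary outputs. These three sections use statistical queries, and Section 6 states their consequences for private protocols.

### 1.1 Related Work

Table 1 compares the bounds for large-margin classification.

| Result | Rounds | Users | Output |
|---|---|---|---|
| Perceptron, gradient descent (see [FGV17]) | $\tilde O(\gamma^{-2})$ | polynomial | halfspace |
| Accelerated gradient$^\dagger$ [LS13] | $\tilde O(\gamma^{-1})$ | polynomial | any |
| Ball acceleration$^\dagger$ [CJJ+20] | $\tilde O(\gamma^{-2/3})$ | polynomial | halfspace |
| **This work** | $\tilde O(\gamma^{-\eta})$, any $\eta>0$ | polynomial | any |
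| **This work** | polylogarithmic | quasi-polynomial | any |
| Lower bound [DF20] | $2$ | subexponential | any |
| **Lower bound, this work** | $\tilde\Omega(\log(1/\gamma))$ | polynomial | any |
| **Lower bound, this work** | $\gamma^{-\Omega(1)}$ | $(1/\gamma)^{\tilde\Omega(\log(1/\gamma))}$ | halfspace |

*Table 1. Learning with margin $\gamma$ to inverse-polynomial error. ($\dagger$) These are counts of gradient steps and of linear-system solves. The cited papers do not state them as private protocols.*

Multi-round lower bounds for convex optimization were proved in [STU17] for algorithms that use local information about the loss, and in [AS15] under a structural assumption on the iterates. We restrict neither the messages nor the computation. Joseph et al. [JMNR19] compare different kinds of interaction in LDP. Long and Servedio [LS13] ask the analogue of our question for parallel time. The lower bounds for parallel boosting [LS13, KL24] treat the weak learner as a black box, so they do not apply to our algorithm.

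Several of our tools come from earlier work.

- Building a bounded function with prescribed correlations is the theme of [TTV09] and, for halfspaces, of [DDFS14]. We use matrix multiplicative weights [AK07] and confidence-rated boosting [SS99]. Pigeonholing over ratios of moments appears in sum-of-squares reweighting [BKS17].
- Hiding one secret behind another goes back to the masked parities of [KLNRS11].
- Section 4 combines planted parity constraints [FPV15] with Sherali–Adams conditioning [SA90]. Its low-degree encodings and recursive subdivision of time are inspired by refereed games [FK97].
- Section 5 uses low-degree polynomials that equal parity on most inputs [ABFR94, AW17].

## 2 Preliminaries

### 2.1 Linear Classification

A record is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{\pm1\}$. Points of $\{\pm1\}^d$ are scaled by $d^{-1/2}$. A distribution $P$ on records has *margin* $\gamma$ if some unit vector $w^*$ satisfies $y\langle w^*,x\rangle\ge\gamma$ almost surely. The *error* of a classifier $H$ is $\Pr_P[H(x)\ne y]$. We write $P\psi$ for $\mathbb E_P\psi$ and set $\mathrm{sign}(0)=1$. Matrix norms are operator norms.

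### 2.2 Local Privacy and Statistical Queries

**Definition 2 (Locally private protocol).** Each of $n$ users holds an independent record from $P$. In each round the server, knowing all earlier messages, chooses a randomizer for each user, and the users send the outputs. For a partial transcript $\pi$, let $L_i(\pi\mid z)$ be the product of the probabilities (or densities) of user $i$'s messages when her record is $z$. The protocol is *$\varepsilon$-LDP* if $L_i(\pi\mid z)\le e^\varepsilon L_i(\pi\mid z')$ for all $i,\pi,z,z'$.

Users may speak in many rounds. We assume $\varepsilon\le1$ throughout.

**Definition 3 (Statistical queries [Kea98]).** A *query* is a function $\psi$ from records to $[-1,1]$. An answer has *tolerance* $\tau$ if it is within $\tau$ of $P\psi$. An SQ algorithm of *complexity* $Q$ asks at most $Q$ queries, and must work for every oracle whose answers have tolerance $1/Q$. It has $R$ *rounds* if it asks its queries in $R$ batches, each depending only on its coins and on earlier answers.

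The two models are equivalent [KLNRS11]. Appendix A checks that the equivalence preserves rounds.

**Lemma 4.**

*(a) An $R$-round SQ algorithm of complexity $Q$ can be run, except with probability $\delta$, by an $R$-round $\varepsilon$-LDP protocol in which $O(Q^3\log(2Q/\delta)/\varepsilon^2)$ users send one bit each.*

*(b) An $R$-round $\varepsilon$-LDP protocol with $n$ users can be simulated to total variation distance $1/6$ by an $R$-round SQ algorithm of complexity $O(nR\log(2nR))$.*

### 2.3 Sequential Families

Both lower bounds use distributions indexed by a sequence of keys, of which one round can uncover only a few.

**Definition 5.** Let $s=(s_1,\dots,s_r)$ have independent coordinates. A family $\{P_s\}$ is *$(k,\zeta)$-sequential* if there are distributions $P_s^j$, $1\le j\le r$, depending only on $s_{\le j}$, such that
$$\mathbb E\big[\,|P_s\psi-P_s^{i+k}\psi|\ \big|\ s_{\le i}\big]\le\zeta$$
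for every $0\le i\le r-k$, every value of $s_{\le i}$ and every query $\psi$.

**Lemma 6.** *Run an SQ algorithm of complexity $Q$ with $R\le r/k$ rounds on a random member of a $(k,\zeta)$-sequential family. There is a valid oracle for which, except with probability $Q^2\zeta$, the output equals an "ideal output" that depends only on the algorithm's coins and on $s_{\le Rk}$.*

*Proof.* In the ideal run, round $t$ is answered by expectations under $P_s^{tk}$. Its queries in round $t$ depend only on the coins and on $s_{\le(t-1)k}$. By Markov's inequality, each answer violates the tolerance with conditional probability at most $Q\zeta$. Let the oracle give the ideal answer when it is valid and the exact answer otherwise, and sum over the queries. ∎

## 3 Moment Matching

We first construct a bounded function that imitates the label against products of features. We then show that this is enough to boost.

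### 3.1 The Matching Lemma

Let $\phi$ map the unit ball of $\mathbb R^d$ into the unit ball of $\mathbb R^N$, and let $\rho(x,y)\in[0,1]$ be a known weight function. For $\lambda>0$ and $u\in\mathbb R^N$ put
$$\|u\|_\lambda^2=\mathbb E\big[\rho\,\langle u,\phi\rangle^2\big]+\lambda\|u\|^2 .$$

**Algorithm 1:** $\mathrm{Match}(\rho,\theta,\lambda)$. Set $\eta=\theta/36$, $T=\lceil144\,\theta^{-2}\ln(2N)\rceil$ and $S_0=0$. Matrices are estimated entry by entry, symmetrically, by queries of tolerance $\tau=\theta\lambda/(32N)$.

1. Obtain an estimate $\hat A$ of $A=\mathbb E[\rho\,\phi\phi^\top]$. Put $\Gamma=\hat A+\frac\lambda2I$ and $\xi(x)=\Gamma^{-1/2}\phi(x)$.
2. For $t=1,\dots,T$:
   - Put $Z_t=\sinh(\eta S_{t-1})$ and $g_t(x)=\mathrm{sign}\big(\xi(x)^\top Z_t\,\xi(x)\big)$.
   - Obtain an estimate $\hat B_t$ of $\mathbb E[\rho\,(y-g_t)\phi\phi^\top]$.
   - Put $S_t=S_{t-1}+\Gamma^{-1/2}\hat B_t\Gamma^{-1/2}$.
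3. Return $h=\frac1T\sum_tg_t$.

**Lemma 7 (Matching Lemma).** *For every $P$ and all $\theta,\lambda\in(0,1)$, Algorithm 1 takes $T+1$ rounds and returns $h$ with $|h|\le1$ and*
$$\big|\mathbb E\big[\rho\,(y-h)\langle u,\phi\rangle\langle v,\phi\rangle\big]\big|\le\theta\,\|u\|_\lambda\|v\|_\lambda\qquad\text{for all }u,v\in\mathbb R^N .$$

*Proof.* Since $\|\hat A-A\|\le N\tau\le\lambda/4$, we have $A+\frac\lambda4I\preceq\Gamma\preceq A+\lambda I$. Hence $\mathbb E[\rho\,\xi\xi^\top]\preceq I$, and the symmetric matrix $M_t=\mathbb E[\rho\,(y-g_t)\xi\xi^\top]$ has norm at most 2. The entries of $\hat B_t$ are accurate to $2\tau$. So $\hat M_t=S_t-S_{t-1}$ satisfies
$$\|\hat M_t-M_t\|\le8N\tau/\lambda=\theta/4,\qquad\|\hat M_t\|\le3 .$$
With $f_t=\xi^\top Z_t\xi$, the choice of $g_t$ gives
$$\mathrm{tr}(Z_tM_t)=\mathbb E\big[\rho\,(yf_t-|f_t|)\big]\le0 .$$
Let $\Psi_t=\mathrm{tr}\cosh(\eta S_t)$. The trace norm of $Z_t$ is at most $\Psi_{t-1}$, so $\mathrm{tr}(Z_t\hat M_t)\le\frac\theta4\Psi_{t-1}$.

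The Golden–Thompson inequality says that $\mathrm{tr}\,e^{U+V}\le\mathrm{tr}(e^Ue^V)$ for symmetric $U,V$. Together with $e^z\le1+z+z^2$ on $[-1,1]$, it gives
$$\mathrm{tr}\,e^{\pm\eta S_t}\le\mathrm{tr}\big[e^{\pm\eta S_{t-1}}\big((1+9\eta^2)I\pm\eta\hat M_t\big)\big].$$
Averaging over the two signs,
$$\Psi_t\le(1+9\eta^2)\Psi_{t-1}+\eta\,\mathrm{tr}(Z_t\hat M_t)\le(1+9\eta^2+\eta\theta/4)\,\Psi_{t-1}.$$
We have $\Psi_0=N$ and $\Psi_T\ge\frac12e^{\eta\|S_T\|}$. Therefore
$$\Big\|\frac1T\sum_tM_t\Big\|\le\frac{\|S_T\|}T+\frac\theta4\le\frac{\ln(2N)}{\eta T}+9\eta+\frac\theta2\le\theta .$$
The matrix on the left is $\mathbb E[\rho\,(y-h)\xi\xi^\top]$. Evaluate its bilinear form at $\Gamma^{1/2}u$ and $\Gamma^{1/2}v$, and use $\Gamma\preceq A+\lambda I$. ∎

The parameter $\lambda$ affects only the tolerance, and not the number of rounds.

### 3.2 Powers of the Margin

**Lemma 8.** *Let $Y$ take values in $[\gamma,1]$, let $\omega>0$ be integrable, and put $\mu_j=\mathbb E[\omega Y^j]$. At least $3p/4$ of the indices $a\in\{0,\dots,p-1\}$ satisfy*
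$$\sqrt{\mu_{2a}\,\mu_{2a+2}}\le\gamma^{-2/p}\mu_{2a+1}.$$

*Proof.* The ratios $\varrho_j=\mu_{j+1}/\mu_j$ lie in $[\gamma,1]$, and they are nondecreasing by Cauchy–Schwarz. Thus the $p$ numbers $\mu_{2a}\mu_{2a+2}/\mu_{2a+1}^2=\varrho_{2a+1}/\varrho_{2a}$ are at least 1, and their product is at most $\varrho_{2p-1}/\varrho_0\le1/\gamma$. At most $p/4$ of them can exceed $\gamma^{-4/p}$. ∎

### 3.3 Learning in Few Rounds

We use the features $\phi(x)=(p+1)^{-1/2}(1,x,x^{\otimes2},\dots,x^{\otimes p})$, for which $N\le(d+1)^p$.

**Algorithm 2.** Set $F_0=0$ and
$$\theta=\frac{\gamma^{2/p}}{20},\qquad K=\Big\lceil6\ln\frac2{\beta\gamma^{2p}}\Big\rceil,\qquad\lambda=\frac{e^{-K/2}\beta\gamma^{2p}}{2(p+1)} .$$

1. For $k=0,\dots,K-1$, let $h_k=\mathrm{Match}(e^{-k/2-yF_k(x)},\theta,\lambda)$ and $F_{k+1}=F_k+h_k/2$.
2. In one more round, estimate the errors of $\mathrm{sign}\,F_0,\dots,\mathrm{sign}\,F_K$ to tolerance $\beta/4$, and return the best.

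The weights in step 1 lie in $[0,1]$ because $|F_k|\le k/2$.

**Theorem 9.** *Let $\beta,\gamma\in(0,1)$ and let $p\ge1$ be an integer. If $P$ has margin $\gamma$, Algorithm 2 returns a classifier of error at most $\beta$. It has $O(\gamma^{-4/p}p^2\log(2d)\log(2/\beta\gamma))$ rounds and complexity $(2d/\gamma)^{O(p)}\beta^{-4}$.*

*Proof.* There are $K(T+1)+1$ rounds. The bounds on rounds and complexity follow from the parameters, since $e^{K/2}=O((\beta\gamma^{2p})^{-3})$.

Put $\omega_k=e^{-yF_k(x)}$. The error of $\mathrm{sign}\,F_k$ is at most $\mathbb E\,\omega_k$, so it suffices to find $k\le K$ with $\mathbb E\,\omega_k\le\beta/2$. Suppose there is none. Let $Y=y\langle w^*,x\rangle\in[\gamma,1]$ and $\mu_j(k)=\mathbb E[\omega_kY^j]$. Then
$$\mu_j(k)>\beta\gamma^{2p}/2\qquad(j\le2p,\ k\le K).\tag{1}$$

Fix $k<K$. For $a\le p$ we can write $\langle w^*,x\rangle^a=\langle u_a,\phi(x)\rangle$ with $\|u_a\|^2=p+1$. By (1) and the choice of $\lambda$, we have $\|u_a\|_\lambda^2\le2e^{-k/2}\mu_{2a}(k)$. Also
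$$(y-h_k)\langle w^*,x\rangle^{2a+1}=(1-yh_k)Y^{2a+1}.$$
So for $a<p$, Lemma 7 applied to $u_a$ and $u_{a+1}$ gives
$$\mathbb E\big[\omega_k(1-yh_k)Y^{2a+1}\big]\le2\theta\sqrt{\mu_{2a}(k)\,\mu_{2a+2}(k)} .$$
For the indices given by Lemma 8, the right side is at most $\mu_{2a+1}(k)/10$. By convexity, $e^{-z/2}\le e^{-1/2}+(1-z)\sinh\frac12$ on $[-1,1]$. For these indices it follows that
$$\mu_{2a+1}(k+1)\le\big(e^{-1/2}+\tfrac1{10}\sinh\tfrac12\big)\mu_{2a+1}(k)\le e^{-2/5}\mu_{2a+1}(k).$$
For the other indices, $\mu_{2a+1}(k+1)\le e^{1/2}\mu_{2a+1}(k)$.

Hence the geometric mean $G_k=\prod_{a<p}\mu_{2a+1}(k)^{1/p}$ satisfies
$$G_{k+1}\le e^{-3/10+1/8}G_k\le e^{-1/6}G_k .$$
Since $G_0\le1$, we get $G_K\le\beta\gamma^{2p}/2$, which contradicts (1). ∎

## 4 Lower Bounds for Fitting a Halfspace

**Theorem 10.** *Let $m$ be a sufficiently large integer and $r=m^m$. There is a family of distributions with margin $r^{-40}$, in dimension at most $r^{33}$, with the following property. Any SQ algorithm of complexity at most $r^{m/3}$ that, on each member, outputs a halfspace of error at most $r^{-40}$ with probability at least $1/2$ has at least $r$ rounds.*

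The examples will be the constraints of a linear program whose solution describes a chain of $r$ keys. The constraints that link one key to the next are invisible to anyone who lacks the earlier key. Each link multiplies the inaccuracy of a solution by $m^2$, so a plain chain would need an exponentially small margin. We avoid this with additional variables that reduce the inaccuracy between links.

### 4.1 The Construction

Choose a prime $q\in[4m^4,8m^4]$, so that $q^m\le r^5$. Put $\sigma=r^{-3}$. A *key* is a bivariate polynomial over $\mathbb F_q$ of total degree less than $m$. Let $\Omega$ be the set of key sequences $S=(S_0,\dots,S_r)$ with $S_0=0$. The true sequence $s$ is uniform in $\Omega$. For a key $g$ and a tuple $\mathbf u\in(\mathbb F_q^2)^m$, write $g(\mathbf u)\in\mathbb F_q^m$ for the tuple of values.

**Contexts.** Form a tree with root $[0,r]$ by repeatedly splitting each interval into $m$ equal consecutive intervals. The leaves $[i,i+1]$ are at depth $m$. The root has the single *context* $\Omega$. The contexts of a child $[i,i']$ are the sets
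$$K\cap\{S_i(u)=a\},$$
where $K$ is a context of its parent, $u\in\mathbb F_q^2$ and $a\in\mathbb F_q$. Contexts are counted with multiplicity and may be empty. The leaves have $rq^{3m}\le r^{16}$ contexts in all.

Let $\mathcal E$ consist of the nonempty sets $K\cap\{S_i(\mathbf u)=\mathbf a\}$, where $K$ is any context and $0\le i\le r$. Then $|\mathcal E|\le2r^{16}(r+1)r^{15}\le r^{33}$. Taking $i=0$ shows that $\mathcal E$ contains every nonempty context, including $\Omega$. Each member of $\mathcal E$ is an affine subspace of codimension at most $2m$, so its uniform probability is at least $r^{-10}$.

**Vectors.** Let $\iota(S)=(1_E(S))_{E\in\mathcal E}$, and let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal E}$ onto the span of these vectors. To a function $f=\sum_Ec_E1_E$ with $\|c\|_1\le r^6$ we assign the vector $x(f)=r^{-6}\Pi c$, of norm at most 1. For every $w$ there is a signed measure $\nu$ on $\Omega$ with $\Pi w=\sum_S\nu(S)\iota(S)$, and then
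$$\langle w,x(f)\rangle=r^{-6}\nu(f).\tag{2}$$
Conversely, every probability measure $\nu$ arises from some $w$ with $\|w\|\le|\mathcal E|^{1/2}$.

**Examples.** A *test* is a pair $(\mathbf u,G)$ with $\mathbf u\in(\mathbb F_q^2)^m$ and $G:\mathbb F_q^m\to\{\pm1\}$. A key $g$ *fails* it if $G(g(\mathbf u))=-1$. An example from $P_s$ is $(y\,x(f),\,y)$, where $y$ is a uniform sign and $f$ is drawn independently as follows.

- With probability $1/2$, $f=1_E$ for a uniform $E\in\mathcal E$.
- Otherwise $f$ is a *link*. Draw a uniform leaf $[i,i+1]$ and a uniform context $K$ of it. Draw uniform tests $(\mathbf u_l,G_l)$, $0\le l\le m$, conditioned on
$$G_0(s_{i+1}(\mathbf u_0))=\prod_{l=1}^mG_l(s_i(\mathbf u_l)).\tag{3}$$
Put
$$f(S)=\sigma+1_K(S)\Big(\sum_{l=1}^m1[S_i\text{ fails test }l]-1[S_{i+1}\text{ fails test }0]\Big).$$

A link has coefficient norm at most $1+(m+1)q^m\le r^6$. It satisfies $f\ge\sigma-1$ everywhere, and $f(s)\ge\sigma$ by (3). Let $\nu^*$ put mass $1-\sigma/2$ on $s$ and spread the rest uniformly. Then $\nu^*(f)\ge\sigma/2$ for every link, and $\nu^*(E)\ge\sigma r^{-10}/2$ for every $E\in\mathcal E$. By (2), $P_s$ has margin at least $\frac12r^{-19}|\mathcal E|^{-1/2}\ge r^{-40}$.

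### 4.2 An Accurate Halfspace Reveals the Last Key

Call a signed measure $\nu$ *admissible* if $\nu(\Omega)=1$ and $\nu(E)\ge0$ for all $E\in\mathcal E$. For a fixed context $K$, index $i$ and tuple $\mathbf u$, such a $\nu$ is a nonnegative measure on the events $K\cap\{S_i(\mathbf u)\in\cdot\,\}$. By induction down the tree, $0\le\nu(K)\le1$. Define the inaccuracy
$$e_i(K)=\mathbb E_u\,\nu\big(K\cap\{S_i(u)\ne s_i(u)\}\big),$$
with $u$ uniform in $\mathbb F_q^2$. It is additive in $K$, and it lies in $[0,\nu(K)]$ when $K$ is a context.

**Lemma 11 (Conditioning reduces inaccuracy).** *Let $\nu$ be admissible, let $K$ be a context, and put $K_u=K\cap\{S_i(u)=s_i(u)\}$. Then $\mathbb E_u\,e_i(K_u)\le(2m/q)\,e_i(K)$.*

*Proof.* The restriction of a key to a line $\Lambda$ is determined by its values at $m$ points. So the weights $\nu_{\Lambda,g}=\nu(K\cap\{S_i|_\Lambda=g\})$ are nonnegative. A restriction $g\ne s_i|_\Lambda$ agrees with $s_i$ at some number $n_g<m$ of points of $\Lambda$. Two distinct points lie on exactly one line, and each point lies on $q+1$ lines. Summing over all $\Lambda$ and all $g\ne s_i|_\Lambda$,
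$$\mathbb E_u\,e_i(K_u)=q^{-4}\sum\nu_{\Lambda,g}\,n_g(q-n_g)\le mq^{-4}\sum\nu_{\Lambda,g}(q-n_g)=\frac{m(q+1)}{q^2}\,e_i(K).\qquad∎$$

**Lemma 12.** *If $\mathrm{sign}(\langle w,\cdot\rangle+b)$ has error at most $r^{-40}$ on $P_s$, then a positive multiple of the measure $\nu$ in (2) is admissible and satisfies $e_r(\Omega)\le1/2$.*

*Proof.* If $\nu(f)\le0$, the halfspace errs on $(x(f),1)$ or on $(-x(f),-1)$. So $\Pr[\nu(f)\le0]\le2r^{-40}$. Each $1_E$ has a larger probability than this, so $\nu(E)>0$ for all $E\in\mathcal E$. We rescale so that $\nu(\Omega)=1$.

We claim that every context $K$ of a node $[i,i']$ at height $j$ satisfies
$$e_{i'}(K)\le m^2e_i(K)+\sigma_j,\qquad\text{where }\sigma_j=4\sigma(2m)^j.\tag{4}$$

*Leaves.* Condition on drawing a link with this leaf and this context, and on the true keys passing all $m+1$ tests. This event has probability at least $\frac12r^{-16}2^{-m}\ge r^{-18}$. So $\nu(f)\le0$ has conditional probability at most $\sigma$. As $\nu(f)\ge-1$ always, the conditional mean of $\nu(f)$ is at least $-\sigma$.

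Under the conditioning, each $\mathbf u_l$ is uniform, and each $G_l$ is uniform away from the true value. The mean $\nu$-measure of the event "$S\in K$ and $S_i$ fails test $l$" is therefore
$$\tfrac12\,\mathbb E_{\mathbf u}\,\nu\big(K\cap\{S_i(\mathbf u)\ne s_i(\mathbf u)\}\big).$$
This lies between $e_i(K)/2$ and $m\,e_i(K)/2$. The same holds for test 0 with $i+1$ in place of $i$. Hence
$$-\sigma\le\sigma+\tfrac12\big(m^2e_i(K)-e_{i+1}(K)\big),$$
which is (4) for $j=0$.

*Induction.* Let $K$ be a context of a node at height $j+1$, and let $[i,i']$ be a child of that node. For each $u$, split $K$ into the child's contexts $K\cap\{S_i(u)=a\}$. Bound $e_{i'}$ by $\nu$ on the parts with $a\ne s_i(u)$, and apply (4) to the part $K_u$. Averaging over $u$ and using Lemma 11,
$$e_{i'}(K)\le e_i(K)+m^2\,\mathbb E_u\,e_i(K_u)+\sigma_j\le\Big(1+\frac1{2m}\Big)e_i(K)+\sigma_j .$$
Chaining this over the $m$ children gives a factor at most $e^{1/2}<2\le m^2$ and an additive term at most $2m\sigma_j$. This proves (4).

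At the root, $e_0(\Omega)=0$. So $e_r(\Omega)\le4\sigma(2m)^m\le4/r\le1/2$. ∎

### 4.3 One Key per Round

**Lemma 13.** *The family $\{P_s\}$ is $(1,2r^{-m})$-sequential.*

*Proof.* Define $P_s^j$ by imposing (3) only at the leaves $[i,i+1]$ with $i<j$. Fix $s_{\le j-1}$ and a query $\psi$. The distributions $P_s$ and $P_s^j$ differ only at leaves with $i\ge j$. At such a leaf, the tests have density $1+G_0(s_{i+1}(\mathbf u_0))\chi_{s_i}$ relative to uniform tests, where
$$\chi_g=\prod_{l=1}^mG_l(g(\mathbf u_l)).$$
Fix $s_{i+1}$. Given this leaf, the difference between the two expectations of $\psi$ is an inner product $\langle\bar\psi,\chi_{s_i}\rangle$ over uniform tests $1,\dots,m$. Here $|\bar\psi|\le1$, and $\bar\psi$ does not depend on $s_i$.

For keys $g\ne g'$, the Schwartz–Zippel lemma gives
$$\langle\chi_g,\chi_{g'}\rangle=\Pr[g(\mathbf u)=g'(\mathbf u)]^m\le(m/q)^{m^2}\le r^{-2m}.$$
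There are $q^{m(m+1)/2}\ge r^{2m}$ keys. With $b_g=\mathrm{sign}\langle\bar\psi,\chi_g\rangle$, it follows that
$$\mathbb E_g|\langle\bar\psi,\chi_g\rangle|\le\|\mathbb E_g\,b_g\chi_g\|_2\le(2r^{-2m})^{1/2}.$$
Averaging over the leaves proves the lemma. ∎

*Proof of Theorem 10.* Suppose the algorithm has fewer than $r$ rounds. By Lemmas 6 and 13, except with probability $2r^{-m/3}$ its output equals an ideal output that is independent of $s_r$. For an admissible $\nu$ independent of $s_r$, the quantity
$$1-e_r(\Omega)=\mathbb E_u\,\nu(S_r(u)=s_r(u))$$
is nonnegative and has mean $1/q$. By Lemma 12 and Markov's inequality, the ideal output is accurate with probability at most $2/q$. So the algorithm succeeds on a random $P_s$ with probability at most $2/q+2r^{-m/3}<1/2$. ∎

## 5 Lower Bounds for Arbitrary Classifiers

The instances of Section 4 need not be hard for an arbitrary classifier, which may treat each link separately. We now place the whole chain inside every example.

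**Theorem 14.** *For every $C\ge1$ there is $c>0$ such that the following holds for all large $d$ and all small $\gamma$. Consider SQ algorithms that output an arbitrary classifier of error at most $1/3$ with probability at least $1/2$.*

*(a) Learning linearly separable distributions over $\{\pm1\}^d$ with complexity $d^C$ takes at least $d^c$ rounds.*

*(b) Learning distributions with margin $\gamma$ in dimension at most $1/\gamma$, with complexity $\gamma^{-C}$, takes at least $\ln(1/\gamma)/(\ln\ln(1/\gamma))^3$ rounds.*

### 5.1 The Construction

Let $M$ and $p$ be odd, let $k=Mp$, and let $D,r\ge1$.

**Blocks.** A *block* is a $2k\times D$ array of signs. A *key* selects one entry from each row. Let $\chi',\chi''$ be the products of the first $k$ and of the last $k$ selected signs, and let $\Sigma',\Sigma''$ be the corresponding sums. The *message* of the block is $(\chi'+\chi'')/2\in\{-1,0,1\}$.

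The block is *atypical*, written $t=1$, if $\max(|\Sigma'|,|\Sigma''|)>p$. Otherwise $t=0$. By Hoeffding's inequality, a uniform block is atypical with probability $\kappa\le4e^{-p/2M}$.

A uniform block conditioned on having message $v$ has density $1+\Delta^v$, where
$$\Delta^{\pm1}=\pm(\chi'+\chi'')+\chi'\chi'',\qquad\Delta^0=-\chi'\chi''.$$
We use two properties of these functions.

- (P1) Every Fourier character of $\Delta^v$ has degree at least $k$.
- (P2) For a uniform block, $\mathbb E[\Delta^v1[t=b]]=0$ for $b\in\{0,1\}$. This holds because negating either half of the selected signs preserves $t$ and, since $k$ is odd, negates the product of that half.

The product $\chi'$ is a function of $\Sigma'$, which takes $p+1$ odd values on typical blocks. The same is true of $\chi''$ and $\Sigma''$. Lagrange interpolation thus gives a *decoder*: a polynomial of degree at most $p$ in the selected signs that equals the message on every typical block. Each Lagrange factor has coefficient $\ell_1$ norm at most $(k+p)/2\le k$. So the decoder has coefficient $\ell_1$ norm at most $L=(p+1)k^p$.

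**Examples.** Let $s_1,\dots,s_r$ be independent uniform keys. Draw a uniform label $y$ and put $t_{r+1}=1$. For $j=r,\dots,1$, draw block $j$ uniformly subject to having message $y\,t_{j+1}$ under the key $s_j$, and let $t_j$ record whether it is atypical. Finally put $v_0=y\,t_1$. In words, the last block carries the label, and the label is repeated just before every block whose decoder may fail.

The vector $x$ lists two signs with average $v_0$, by a fixed encoding, and all multilinear monomials of degree at most $p$ in each block. This defines $P_s$, in dimension
$$d_0\le2+r(2eMD)^p .$$

**Lemma 15.** *$P_s$ has margin at least $(3L)^{-r}/(3\sqrt{d_0})$.*

*Proof.* For $j\ge1$ let $v_j$ be the value of the decoder on block $j$. The function $\sum_{j=0}^r(3L)^{-j}v_j$ is linear in $x$, with coefficient $\ell_1$ norm at most $3/2$.

Let $j\ge0$ be the least index with $t_{j+1}=1$. Blocks $1,\dots,j$ are typical, so $v_0=\dots=v_{j-1}=0$ and $v_j=y$. The later terms total at most $(3L)^{-j}L/(3L-1)\le\frac12(3L)^{-j}$ in absolute value. So $y$ times the function is at least $\frac12(3L)^{-r}$. Normalizing gives the claim. ∎

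### 5.2 Few Keys per Round

We need one Fourier estimate. Let $z$ be a uniform sign array with $D$ columns, and let $z[s]$ be a uniform selection of one entry from each row. Suppose that $|\psi|\le1$ and that $f$ has no characters of degree below $k$. Then
$$\mathbb E_s\big|\mathbb E_z\,\psi(z)f(z[s])\big|\le\|f\|_2\,D^{-k/2}.\tag{5}$$
To see this, let $s_U$ denote the entries selected in a set $U$ of rows. The inner expectation is $\sum_{|U|\ge k}\hat f(U)\hat\psi(s_U)$. A fixed set of at least $k$ entries can equal $s_U$ for only one $U$, and does so with probability at most $D^{-k}$. Cauchy–Schwarz and Parseval's identity give (5).

Write $\Delta_j$ for $\Delta^{y t_{j+1}}$ evaluated on block $j$. Under $P_s$, the label and the blocks have density $\prod_{l\le r}(1+\Delta_l)$. Let $P_s^j$ have density $\prod_{l<j}(1+\Delta_l)$, again with $v_0=y\,t_1$. It depends only on $s_{\le j}$.

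**Lemma 16.** *With these distributions, $\{P_s\}$ is $(k,\zeta)$-sequential for $\zeta=2r(16/D)^{k/2}$.*

*Proof.* The densities of $P_s$ and $P_s^{i+k}$ differ by
$$\sum_{J=i+k}^r\Delta_J\prod_{l<J}(1+\Delta_l).$$
Consider one term, and let $W=\{J-k+1,\dots,J\}$. All indices in $W$ exceed $i$. Fix $y$, the keys outside $W$, and the blocks after $J$.

The product $\prod_{l\le J-k}(1+\Delta_l)$ is a probability density in the blocks before $W$. Both it and $v_0$ depend on the blocks and keys in $W$ only through the bit $t_{J-k+1}$. Integrating out the blocks before $W$, the contribution of our term to a query becomes $\sum_{b\in\{0,1\}}\mathbb E[\psi_bf_b]$. Here $|\psi_b|\le1$, the function $\psi_b$ does not depend on the keys in $W$, and
$$f_b=1[t_{J-k+1}=b]\,\Delta_J\prod_{l\in W\setminus\{J\}}(1+\Delta_l).$$
This is a fixed function of the signs selected in $W$, and $|f_b|\le4^k$.

Expand $f_b$ into terms $1[t_{J-k+1}=b]\prod_{l\in I}\Delta_l$ with $J\in I\subseteq W$.

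- If $I\ne W$, some $l\in I$ has $l-1\in W\setminus I$. Block $l$ then enters the term only through $\Delta_l$. By (P1), every character of the term has degree at least $k$.
- If $I=W$, each block $l$ enters through $\Delta_l$ times a function of $t_l$. By (P2), averaging over any one block gives zero. So every character of the term meets all $k$ blocks.

In both cases (5) applies. Each $J$ therefore contributes at most $2\cdot4^kD^{-k/2}$ in expected absolute value. ∎

*Proof of Theorem 14.* Suppose that $r\kappa\le1/10$ and that the algorithm has complexity $Q$ and $R\le r/k-1$ rounds. Let $H$ be the ideal output of Lemma 6, and put $j=(R+1)k$.

Under $P_s^j$, each block is atypical with probability $\kappa$, by (P2). On the event $t_1=\dots=t_j=0$, neither the density nor $v_0$ depends on $y$. So $H$ has error at least $(1-r\kappa)/2\ge9/20$ on $P_s^j$. The indicator of a mistake of $H$ is a query determined by the coins and $s_{\le Rk}$. By Lemma 16, $H$ has error at least $2/5$ on $P_s$, except with probability $20\zeta$. Thus the algorithm succeeds with probability at most $(Q^2+20)\zeta$.

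It remains to choose parameters for which this tends to zero. In both parts we pad $x$ with constant coordinates if needed.

*(a)* Take $D=64$ and $r=\lfloor e^{p/2M}/40\rfloor$. Then $r\kappa\le1/10$, $\zeta=2r2^{-Mp}$ and $d_0\le(600M)^p$. Let $p$ be the largest odd integer with $(600M)^p\le d$, so that $Q\le(600M)^{C(p+2)}$. For a large enough constant $M=M(C)$, we have $Q^2\zeta\to0$. Also $r/k-1\ge d^c$ for large $d$, with $c=1/(3M\ln(600M))$.

*(b)* Put $\ell=\ln(1/\gamma)$ and fix an odd $M>8C$. Let $p$ be the least odd integer above $2M\ln(40\ell)$, and take
$$D=\lceil\gamma^{-1/2p}\rceil,\qquad r=\lfloor\ell/(3\ln(3L))\rfloor .$$
Then $r\kappa\le1/10$ and $d_0\le\ell^{O(1)}\gamma^{-1/2}\le1/\gamma$. By Lemma 15, the margin is at least $\gamma^{5/6}/3\ge\gamma$. Moreover $\zeta\le\ell^{O(1)}\gamma^{M/4}$, so $Q^2\zeta\to0$. Finally, $r/k=\Omega(\ell/(\ln^2\ell\,\ln\ln\ell))$, which exceeds $1+\ell/\ln^3\ell$ for large $\ell$. ∎

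## 6 Applications

### 6.1 Private Classification

Theorem 9 and Lemma 4(a) give the formal version of Theorem 1.

**Corollary 17.** *For every integer $p\ge1$ there is an $\varepsilon$-LDP protocol that, on every distribution with margin $\gamma$, outputs a classifier of error at most $\beta$ with probability at least $1-\delta$. It has $O(\gamma^{-4/p}p^2\log(2d)\log(2/\beta\gamma))$ rounds and $(2d/\gamma)^{O(p)}\beta^{-O(1)}\varepsilon^{-2}\log(2/\delta)$ users, each of whom sends one bit.*

For $p=\lceil\log_2(2/\gamma)\rceil$, the number of rounds is $O(\log^2(2/\gamma)\log(2d)\log(2/\beta\gamma))$.

In the other direction, consider a protocol that succeeds with probability $2/3$, has polynomially many users, and has fewer rounds than Theorem 14 requires. Lemma 4(b) turns it into an SQ algorithm that contradicts the theorem.

**Corollary 18.** *Fix $C$, and consider 1-LDP protocols that output a classifier of error at most $1/3$ with probability at least $2/3$. With $d^C$ users, halfspaces over $\{\pm1\}^d$ require $d^{\Omega_C(1)}$ rounds. With $\gamma^{-C}$ users and $\gamma$ small, halfspaces with margin $\gamma$ require $\ln(1/\gamma)/(\ln\ln(1/\gamma))^3$ rounds.*

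### 6.2 Support Vector Machines and Logistic Regression

**Corollary 19.** *There is an absolute constant $c>0$ such that the following holds for all large $B$, in dimension at most $B$. A 1-LDP protocol with at most $B^{c\ln B/\ln\ln B}$ users needs at least $B^c$ rounds to solve either task below with probability $2/3$.*

1. *Output a halfspace of error at most $1/B$ on every distribution with margin $1/B$.*
2. *Minimize $\mathbb E\,\ell(y\langle w,x\rangle)$ over $\|w\|\le B$ to excess loss $1/B$. Here $\ell$ is the hinge loss $\max(0,1-t)$ or the logistic loss $\ln(1+e^{-t})$.*

*Proof.* Let $m$ be the largest integer for which $r=m^m$ satisfies $r^{41}\le B$. Then $r=B^{1/41-o(1)}$ and $m=\Theta(\ln B/\ln\ln B)$. For small $c$, Lemma 4(b) turns a protocol with fewer than $r$ rounds into an SQ algorithm of complexity at most $r^{m/3}$. The first claim now follows from Theorem 10.

For the second claim, both losses satisfy $0\le\ell(t)\le e^{-t}$ for all $t$, and $\ell(t)\ge1/2$ for $t\le0$. On the distributions of Theorem 10, the vector $Bw^*$ has loss at most $e^{-r}$. A solution with excess loss $1/B$ therefore has classification error at most $2(e^{-r}+r^{-41})\le r^{-40}$, and Theorem 10 applies again. ∎

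### 6.3 Approximate Privacy and Limited Communication

Appendix A extends Corollaries 18 and 19 to two other kinds of protocol in which each user speaks once. The first uses $(1,\delta)$-private randomizers with $\delta\le1/(18n)$, and includes the Gaussian-noise algorithm of [FMTT18]. The second has no privacy requirement but limits each user to $O(\log n)$ bits. Corollary 17 holds in both settings as it stands.

## References

[ABFR94] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

[AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[AS15] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015. arXiv:1506.01900.

[AW17] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. *STOC*, 2017.

[BKS17] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

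[CJJ+20] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. *NeurIPS*, 2020.

[DDFS14] A. De, I. Diakonikolas, V. Feldman, R. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *JACM*, 2014.

[DF19] A. Daniely, V. Feldman. Locally private learning without interaction requires separation. *NeurIPS*, 2019.

[DF20] Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020. arXiv:1911.04014.

[FGV17] V. Feldman, C. Guzmán, S. Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

[FK97] U. Feige, J. Kilian. Making games short. *STOC*, 1997.

[FMTT18] V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

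[FPV15] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

[JMNR19] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[KL24] A. Karbasi, K. G. Larsen. The impossibility of parallelizing boosting. *ALT*, 2024.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.

[LS13] P. Long, R. Servedio. Algorithms and hardness results for parallel large margin learning. *JMLR*, 2013.

[SA90] H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

[SS99] R. Schapire, Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 1999.

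[STU17] A. Smith, A. Thakurta, J. Upadhyay. Is interaction necessary for distributed private learning? *IEEE S&P*, 2017.

[TTV09] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

## Appendix A. Round-Preserving Simulations

The arguments follow [KLNRS11].

*Proof of Lemma 4.* (a) Give each query $\psi$ to $O(Q^2\log(2Q/\delta)/\varepsilon^2)$ fresh users. A user with record $z$ sends a sign with mean $\tanh(\varepsilon/2)\,\psi(z)$, which is $\varepsilon$-private. By Hoeffding's inequality, the rescaled average has tolerance $1/Q$ except with probability $\delta/Q$.

(b) Fix a reference record $z_0$. Given the transcript $\pi$ of the earlier rounds, the records are independent, and record $i$ has law proportional to $L_i(\pi\mid z)P(dz)$. So the messages of the next round are independent, and user $i$ sends $o$ with probability proportional to $\mathbb E_{z\sim P}L_i(\pi,o\mid z)$.

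To sample this message, draw $J$ proposals from the user's randomizer applied to $z_0$. Accept a proposal $o$ with probability
$$\mathbb E_{z\sim P}\Big[e^{-\varepsilon}\,\frac{L_i(\pi,o\mid z)}{L_i(\pi,o\mid z_0)}\Big]\in[e^{-2},1],$$
and keep the first accepted proposal. It has exactly the required law. Each acceptance probability is a statistical query, and all the queries for one round can be asked together.

There are at most $nRJ$ queries. For a suitable $J=O(\log(2nR))$, every message has an accepted proposal except with probability $1/18$. Answers of tolerance $1/(18nRJ)$ change some acceptance decision with probability at most $1/18$. ∎

**Users who speak once.** Suppose that a randomizer satisfies $\mathcal R(\cdot\mid z)\le\Lambda\nu$ for all $z$ and some probability distribution $\nu$. Propose from $\nu$, and accept $o$ with probability $\mathbb E_P[\mathcal R(o\mid z)/(\Lambda\nu(o))]$. The argument above then applies with $J=O(\Lambda\log(2n))$.

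For messages of $b$ bits, take $\nu$ uniform and $\Lambda=2^b$.

For an $(\varepsilon,\delta)$-private randomizer, the measure $\min\{\mathcal R(\cdot\mid z),\,e^\varepsilon\mathcal R(\cdot\mid z_0)\}$ has mass at least $1-\delta$. Complete it to a probability distribution by adding a multiple of $\mathcal R(\cdot\mid z_0)$. The result is dominated by $(1+e^\varepsilon)\mathcal R(\cdot\mid z_0)$. Making this replacement for all users changes the protocol by at most $n\delta\le1/18$ in total variation, so the total error of the simulation is still at most $1/6$.
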